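# Online Feature Selection at the AdaGrad Rate: The Price of a Budget for Smooth Losses on Oblivious Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated adaptive sub-gradient methods predict with at most $B$ features, but their regret bounds contain a truncation error that is not controlled in advance. We determine how small this error can be made. Consider convex, Lipschitz and smooth losses of a linear prediction, on an arbitrary stream that is fixed in advance and has finite-precision features. Let $R$ be the smaller of the regret bounds of AdaGrad and gradient descent for a given, possibly dense, comparator, written in terms of the feature values. For every budget above a polylogarithmic threshold, we give a randomized algorithm that selects $B$ features before each example, stores $\tilde O(B)$ bits, and has expected regret $\tilde O(1+R+R^2/B)$. The dimension enters the overhead only through logarithms, and neither the comparator's norm nor the feature frequencies need to be known. For the squared loss with bounded labels, this rate, capped at the horizon, is optimal up to logarithms. Every deterministic method that selects at most half of the features has linear regret. Our full bound is sharper for comparators on few or rare features, and it also covers comparators that change over time.

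**Keywords:** online feature selection, adaptive sub-gradient methods, bounded memory, regret lower bounds

## 1 Introduction

A linear model trained on a high-dimensional stream may meet far more features than it can afford to use or to remember. Online feature selection imposes a budget $B$ on the number of features used in each prediction [19, 21]. Adaptive sub-gradient methods such as AdaGrad [6] suit these streams, because their regret depends on how often each feature occurs. It is natural to ask how much of that guarantee survives under a budget.

Zhai, Wang, Koriche and Gao [23] raised this question. Their algorithms, B-ARDA and B-AMD, truncate an adaptive update using both the frequency of each feature and the magnitude of its weight. For every comparator, they bound the regret by AdaGrad's bound plus a truncation error. That error depends on the algorithm's own trajectory, and it can be linear in the horizon even when half of the features are kept. Both algorithms also store statistics for all $d$ features.

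We replace the truncation error by an explicit quantity. Let $V_i=\sum_t x_{t,i}^2$, which is the frequency of feature $i$ when the data are binary. For a comparator $u\in\mathbb R^d$, put

$$R(u)=\min\Big\{\|u\|_\infty\sum_i\sqrt{V_i},\ \ \|u\|_2\Big(\sum_iV_i\Big)^{1/2}\Big\},\qquad A(u)=\sum_i|u_i|\sqrt{V_i}\le R(u). \tag{1}$$

The two expressions in $R(u)$ are the tuned bounds of AdaGrad and gradient descent for 1-Lipschitz losses, with each sub-gradient coordinate bounded by $|x_{t,i}|$. There are three contributions.

1. **An algorithm.** Budgeted Adaptive Tournaments (B-AT) uses $B$ features and $\tilde O(B)$ bits. Frequency decides which features enter its pool, and the magnitude of an AdaGrad weight decides which ones stay.
2. **A regret bound.** For convex, Lipschitz and smooth losses, finite-precision features, a stream fixed in advance and an at least polylogarithmic budget, its expected regret is $\tilde O(1+R(u)+A(u)^2/B)$ for all $u$ simultaneously. So a budget as large as the regret bound preserves that bound, in any dimension. The theorem also refines the term $R(u)$ and allows $u$ to change over time.
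3. **Lower bounds.** For the squared loss, the rate $\min\{T,R+R^2/B\}$ cannot be improved if either the features or the memory are limited. Randomization is necessary.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents B-AT and its guarantee, Section 5 gives the lower bounds, and Section 6 concludes. The two theorems are proved in the appendices.

## 2 Related work

Table 1 summarizes the closest approaches.

**Table 1.** Approaches to online learning with limited resources

| Approach | Features per prediction | Memory | Scope of the guarantee |
|---|---|---|---|
| Adaptive methods [6, 9] | all | order $d$ | any comparator |
| $\ell_1$ penalties [11, 22] | not fixed in advance | up to order $d$ | penalized loss |
| Truncation [19, 21, 23] | $B$ | order $B$ to $d$ | linear worst-case regret (Theorem 2) |
| Hashing, sketching [18, 20] | all | $\tilde O(B)$ | approximation of inner products or weights |
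| Low-memory experts [3, 12, 13, 16] | one expert | $\tilde O(B)$ | linear losses, best single expert |
| B-AT | $B$ | $\tilde O(B)$ | smooth Lipschitz convex losses, any comparator |

*Sparse comparators.* When the learner observes few features, efficient no-regret learning against the best sparse predictor is computationally hard [7]. Known algorithms assume a well-conditioned design [8] or enumerate supports [4]. We make no design assumption and, like the theorems of [23], compare with all of $\mathbb R^d$ at an explicit price. Offline, a price of the form $A^2/B$ is classical for greedy approximation [1, 14].

*Bounded memory.* Hashing into $B$ buckets [20] perturbs inner products with total variance $O(\|u\|_2^2\sum_iV_i/B)$. This quantity can exceed $A(u)^2/B$ by a factor $d$, and hashing does not select features. For $d$ experts and $M$ bits, Peng and Rubinstein [12] obtained the near-optimal regret $\tilde O(\sqrt{dT/M})$, following [13, 16]. Braverman et al. [3] treat few queries and sliding windows. These bounds are polynomial in the dimension and concern a single expert. Steinhardt and Duchi [17] study memory-bounded sparse regression in a stochastic model.

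*Ideas used here.* Our layers follow online gradient boosting [2] and the relaxed greedy algorithm [1]. The device of asking what would happen if an expert were sampled, and of covering time by the resulting intervals at several scales, is due to [12, 13]. Our bets use a second-order exponential potential as in [10]. Adjusting weights to the current feature values is standard in scale-invariant learning [9]. Our sampler is in the spirit of frequency-cap sampling [5], and one lower bound adapts the arguments of [15, 17]. The main new steps are Lemmas 3 and 4, which bound the cost of searching for all coordinates of a comparator together, in terms of unknown frequencies.

## 3 Notation and Problem Setting

Write $[n]=\{1,\dots,n\}$. The stream $(x_t,\ell_t)_{t\in[T]}$ is *oblivious*: it is arbitrary but fixed before the learner draws its random bits. Each $\ell_t:\mathbb R\to\mathbb R$ is convex, $G$-Lipschitz and $\beta$-smooth, the last meaning that $\ell_t'$ is $\beta$-Lipschitz.

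Features are integers with $|x_{t,i}|\le X$. This covers fixed-point data, since the quantities in (1) are unchanged when features are multiplied by a constant and $u$ is divided by it. The learner knows $d,T,X,G,\beta$ and $B$. Set

$$L=\lceil\log_2(8dTXB)\rceil .$$

The notation $\tilde O$ hides powers of $L$, and $C$ denotes absolute constants.

In round $t$, the learner selects $F_t\subseteq[d]$ with $|F_t|\le B$. It sees the values $x_{t,i}$ for $i\in F_t$ and predicts $\hat y_t$. Then $x_t$ and $\ell_t$ are revealed for the update. Memory is the number of bits kept between rounds. The regret against $u$ is

$$\mathcal R^T(u)=\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{t=1}^T\ell_t(\langle u,x_t\rangle).$$

For an interval of rounds $I$, define

$$V_i(I)=\sum_{t\in I}x_{t,i}^2,\qquad \Psi_i(I)=\sum_{k=1}^d\min\{V_i(I),V_k(I)\},\qquad A_I(u)=\sum_i|u_i|\sqrt{V_i(I)} .$$

The ratio $\Psi_i/V_i$ is the effective number of features among which feature $i$ must be found. The *search cost* of $u$ is

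$$Q_I(u)=\min_{P\subseteq[d]}\Big\{\Big(\sum_{i\in P}u_i^2\,\Psi_i(I)\Big)^{1/2}+\sum_{i\notin P}|u_i|\sqrt{\Psi_i(I)/B}\Big\}.$$

We omit $I$ when $I=[T]$. The minimum of $V_i$ and $V_k$ is at most $V_k$ and at most $\sqrt{V_iV_k}$. Taking $P=[d]$ and $P=\emptyset$ therefore gives

$$Q(u)\le R(u),\qquad Q(u)\le\|u\|_1\Big(\sum_iV_i/B\Big)^{1/2}. \tag{2}$$

## 4 B-AT

### 4.1 The algorithm

We describe the case $G=\beta=1$. In general, run the algorithm on the losses $a\mapsto(\beta/G^2)\,\ell_t(Ga/\beta)$ and multiply its predictions by $G/\beta$.

B-AT has $J=\lfloor B/L^2\rfloor$ layers. Each layer corrects the prediction of those below it and never influences them.

*Schedule.* Let $\nu(s)$ be the largest power of two dividing $s\ge1$, and put

$$E(s)=\{s,\dots,s+\nu(s)-1\},\qquad W(s)=\{s-\nu(s),\dots,s-1\}\setminus\{0\}.$$

Call $s-\nu(s)$ the *parent* of $s$. The children of $p\ge1$ are the rounds $p+2^l$ with $2^l<\nu(p)$. The set $E(p)$ is the disjoint union of $\{p\}$ and the sets $E(c)$ of its children. As $s$ ranges over $[T]$, each round lies in at most $L$ sets $E(s)$ and at most $L$ sets $W(s)$.

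*Candidates and contests.* In every round, one candidate is born in each layer. It carries a feature $i$, possibly a dummy feature that is always zero. Since its birth it has accumulated $S=-\sum g_tx_{t,i}$ and $V=\sum x_{t,i}^2$, where $g_t$ is the loss derivative of its layer. Its *score* is $S^2/V$, or $0$ if $V=0$. This is the square of an AdaGrad-type dual averaging weight $S/\sqrt V$.

*Contest $p$* takes place at the end of $E(p)$. Among the remaining candidates born in $E(p)$, it keeps only the one with the highest score. Ties go to the oldest.

*Frequency sampler.* A sampler for a window $W$ draws $l$ uniformly from $[L]$. It then draws a pairwise independent hash function that admits each feature with probability $2^{-l}$. During $W$, it uses reservoir sampling to pick an admitted feature with probability proportional to $V_i(W)$. If the admitted weight is zero, it returns the dummy. All samplers are independent.

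*Bets.* Let $\mathcal H=\{\pm2^{-l}:l\in[L]\}$. A *bet* is a triple $(s,p,\eta)$ with $s\in E(p)$ and $\eta\in\mathcal H$. It is active in round $t$ if the candidate born at $s$ is present and $t\in E(p)$. With that candidate's feature $i$ and its statistics before round $t$, the bet outputs

$$b_t=\eta x_{t,i}\,\mathbf 1\{|\eta x_{t,i}|\le\tfrac12\}\,\frac{e^\phi}{1+e^\phi},\qquad \phi=\eta S-2\eta^2V-L. \tag{3}$$

Bets need no storage of their own.

**Algorithm 1: B-AT.** For $t=1,\dots,T$:

1. For $j=1,\dots,J$, add a candidate to layer $j$. A fair coin decides how its feature is chosen.
   - Heads: use the output of a sampler that this layer has run on $W(t)$.
   - Tails: draw $(j',k)$ uniformly from $[J]\times[L^2]$. If $j'<j$ and layer $j'$ has a $k$-th candidate, copy its feature. Otherwise use the dummy.
2. Let $F_t$ consist of the non-dummy features of all candidates, and receive their values.
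3. Let $h_t^j$ be the sum of the outputs of the active bets of layer $j$, divided by $4L^4$. Set $a_t^0=0$ and $a_t^j=(1-1/j)a_t^{j-1}+h_t^j$. Predict $\hat y_t=a_t^J$.
4. Receive $x_t$ and $\ell_t$. Let $g_t^j$ be $\ell_t'\big((1-1/j)a_t^{j-1}\big)$, rounded toward zero to a multiple of $2^{-L}$. Update the candidates of layer $j$ with $g_t^j$, and feed $x_t$ to the open samplers.
5. In each layer, hold all contests $p$ with $\max E(p)=t$, in decreasing order of $p$.

The prediction has the form $\langle w_t,x_t\rangle$ with $w_t$ supported on $F_t$. The weights depend on $x_t$ only through the indicator in (3). For features in $\{0,\pm1\}$ that indicator is always one, so $w_t$ is fixed before the example arrives.

### 4.2 Regret analysis

**Theorem 1.** *In the setting of Section 3, let $B\ge L^2$. B-AT selects at most $B$ features, stores $O(BL)$ bits, and uses $\tilde O(B(1+\|x_t\|_0))$ arithmetic operations in round $t$. For every partition $\mathcal I$ of $[T]$ into intervals and all fixed comparators $u_I\in\mathbb R^d$,*

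$$\mathbb E\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{I\in\mathcal I}\sum_{t\in I}\ell_t(\langle u_I,x_t\rangle)\le\frac{G^2}{\beta}+CL^9\sum_{I\in\mathcal I}\Big(GA_I(u_I)+GQ_I(u_I)+\frac{\beta A_I(u_I)^2}{B}\Big).$$

The proof is in Appendix 1. With a single interval, (1) and (2) give

$$\mathbb E\,\mathcal R^T(u)=\tilde O\Big(\frac{G^2}{\beta}+G\,R(u)+\frac{\beta A(u)^2}{B}\Big). \tag{4}$$

Here are three instances with $G=\beta=1$.

1. If $\|x_t\|_2\le1$ and $\|u\|_2\le1$ before rescaling to integers, the regret is $\tilde O(\sqrt T+T/B)$. About $\sqrt T$ features therefore match the bound of gradient descent against dense comparators.
2. Suppose $V_i\le T/i$, and $u$ has $k$ nonzero entries, all in $[-1,1]$ and at indices at least $r$. Then $\Psi_i\le T(1+\ln d)$, and the regret is $\tilde O\big(1+k\sqrt{T/r}+k\sqrt{T/B}+k^2T/(rB)\big)$. The last term shrinks as the relevant features become rarer.
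3. If $\|x_t\|_\infty\le1$ and $\|u\|_1\le1$, the regret is $\tilde O(\sqrt T+\sqrt{dT/B}+T/B)$.

*Squared losses.* Consider the squared loss with labels in $[-1,1]$, or the squared hinge loss with labels $\pm1$. Replace the loss outside $[-1,1]$ by its tangent lines, run B-AT with $G=4$ and $\beta=2$, and clip the prediction to $[-1,1]$. The modified loss is at most the original one, and it is at least the original loss of the clipped prediction. So Theorem 1 applies to these losses. Whenever $R\ge\max\{1,R(u)\}$, it yields

$$\mathbb E\,\mathcal R^T(u)=\tilde O\big(\min\{T,\ R+R^2/B\}\big). \tag{5}$$

*Non-smooth losses.* A convex $G$-Lipschitz loss, such as the hinge loss, exceeds its $\beta$-smooth Moreau envelope by an amount between $0$ and $G^2/(2\beta)$. Given a known bound $A_0\ge A(u)$, run B-AT on the envelopes with $\beta=G\sqrt{TB}/A_0$. The expected regret is then $\tilde O\big(G(A(u)+Q(u)+A_0\sqrt{T/B})\big)$.

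## 5 Lower bounds

In this section, a learner *with $M$ bits* may see all of $x_t$ before predicting. It may also use unlimited computation and a free random string. A learner *with $M$ features* follows the protocol of Section 3 with budget $M$ and has unlimited memory.

**Theorem 2.** *Consider the squared loss, with features in $\{0,\pm1\}$ and labels in $[-1,1]$.*

*(a) Let $R,M\ge1$ and $d\ge\max\{3M,T\}$. For every learner with $M$ bits, and every learner with $M$ features, there are a stream and a comparator $u$ such that both expressions in $R(u)$ are at most $R$ and*
$$\mathbb E\,\mathcal R^T(u)\ge\tfrac1{12}\min\{T,\ R+R^2/M\}.$$

*(b) Let $1\le M\le d/10$ and $d/M\le T\le dM$. For every learner with $M$ bits, there are a stream and a comparator with $\|u\|_1\le1$ such that $\mathbb E\,\mathcal R^T(u)\ge\frac1{384}\sqrt{dT/M}$.*

*(c) Let $d\ge2B$. For every deterministic learner with $B$ features, there are a stream and a comparator with $R(u)\le\sqrt{2T}$ and $\mathcal R^T(u)\ge T$. This also holds for the squared hinge loss.*

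The proof is in Appendix 2. Part (a) shows that (5) is minimax optimal up to logarithms. In part (b) we have $A(u)\le\sqrt T$, so the search cost cannot be dropped from Theorem 1. Part (c) applies to B-ARDA and B-AMD, and to the deterministic truncation rules of [19, 21]. On the same streams, B-AT has regret $\tilde O(\sqrt T+T/B)$.

## 6 Conclusion

For smooth Lipschitz convex losses on oblivious streams, a budget of $B$ features and $\tilde O(B)$ bits adds $\tilde O(A(u)^2/B)$ to the feature-based regret bounds of AdaGrad and gradient descent. For the squared loss, the resulting worst-case rate is optimal up to logarithms.

For fixed $B$, the added term can be linear in $T$. Theorem 2(a) shows that this is unavoidable against general comparators, and we do not claim sublinear regret against the best $B$-sparse one. The logarithmic factors are large, and the algorithm has not been tested experimentally. Two open directions are to reduce these factors and to replace $G|x_{t,i}|$ in the bound by the observed sub-gradients.

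## Appendix 1: Proof of Theorem 1

The rescaling in Section 4.1 turns $u$ into $\beta u/G$ and multiplies regret by $\beta/G^2$. It therefore suffices to treat $G=\beta=1$, where $|g_t^j|\le1$.

*Resources.* Consider a candidate present in round $t$. Either it was born at some $p$ with $t\in E(p)$, or it won a finished contest whose parent is $0$ or such a $p$. With $H=\lfloor\log_2T\rfloor$, a layer thus has at most $(H+2)(H+1)\le L^2$ candidates. It also has at most $L$ open samplers. Each candidate and each sampler takes $O(L)$ bits. A layer has at most $2L^4$ active bets, and each sampler reads the nonzero entries of $x_t$ once. The resource claims follow.

**Lemma 1.** *If $V_i(W)>0$, a sampler for $W$ returns $i$ with probability at least $V_i(W)/(16L\,\Psi_i(W))$.*

*Proof.* All frequencies refer to $W$. Let $N=\Psi_i/V_i\in[1,d]$. With probability $1/L$, the sampler picks the $l$ with $2N\le2^l<4N$. It then admits $i$ with probability greater than $1/(4N)$.

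Condition on both events. Let $Y$ be the sum of $\min\{1,V_k/V_i\}$ over admitted features $k\ne i$. Pairwise independence gives $\mathbb EY\le1/2$, so $Y<1$ with probability at least $1/2$. In that case the other admitted features have total weight below $V_i$, and $i$ is returned with probability at least $1/2$. ∎

For the next two lemmas, fix a layer and omit its index. Let $\theta_p$ be the winning score of contest $p$, with $\theta_p=0$ if the contest is not held by time $T$. For a set of rounds $U$, put

$$\Gamma(U)=\sum_{p\in U}(\theta_p-11L)_+ .$$

The bets turn large winning scores into a decrease of the loss.

**Lemma 2.** $\displaystyle\sum_{t=1}^T\Big(g_th_t+\frac{h_t^2}{2}\Big)\le-\frac{\Gamma([T])}{44L^4}+\frac1{2BL^4}$.

*Proof.* Consider one active bet and put $z=\eta x_{t,i}$. In round $t$, its value $\phi$ changes by $-g_tz-2z^2$. We claim that $\ln(1+e^\phi)$ increases by at most $-g_tb_t-b_t^2/4$.

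If $|z|>1/2$, then $b_t=0$ and $\phi$ decreases, so the claim holds. Otherwise, use $e^{y-y^2}\le1+y$ for $|y|\le1/2$ to get

$$e^{-g_tz-2z^2}\le(1-g_tz)(1-z^2/2)\le1-g_tz-z^2/4 .$$

With $q=e^\phi/(1+e^\phi)$, the increase is

$$\ln\big(1+q(e^{-g_tz-2z^2}-1)\big)\le-qg_tz-qz^2/4\le-g_tb_t-b_t^2/4,$$

since $b_t=qz$ and $q^2\le q$. This proves the claim.

Sum over the rounds in which the bet is active. Its *earnings* $\sum_t(-g_tb_t-b_t^2/4)$ are at least $(\phi_{\rm end})_+-e^{-L}$, where $\phi_{\rm end}$ is its final value of $\phi$.

Suppose that $\theta_p>11L$, and that contest $p$ is won by the candidate born at $s$, with statistics $S,V$. Integer features give $|S|\le V$. Also $S^2\ge V$ and $V\le TX^2$. Hence $\eta^*=S/(4V)$ satisfies $1/(4X\sqrt T)\le|\eta^*|\le1/4$, and some $\eta\in\mathcal H$ lies between $\eta^*/2$ and $\eta^*$. The bet $(s,p,\eta)$ stops at contest $p$ with

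$$\phi_{\rm end}\ge\tfrac3{32}\theta_p-L\ge(\theta_p-11L)/11 .$$

These bets are distinct for distinct $p$. There are at most $2TL^2$ bets in all, and $2TL^2e^{-L}\le L^2(2/e)^L/(4B)\le2/B$. The total earnings are therefore at least $\Gamma([T])/11-2/B$.

Finally, at most $2L^4$ bets are active at once. By Cauchy–Schwarz,

$$g_th_t+\frac{h_t^2}2\le\frac1{4L^4}\sum_{\text{active bets}}\Big(g_tb_t+\frac{b_t^2}4\Big).$$

Summing over $t$ completes the proof. ∎

Now fix $\rho$ with $E(\rho)\subseteq[T]$. **In Lemmas 3 and 4, $V_i$, $\Psi_i$ and $\Gamma$ without an argument refer to $E(\rho)$.**

For $s\in E(\rho)\setminus\{\rho\}$, call the pair $(s,i)$ *decisive* if the candidate born at $s$ would win contest $\rho$ when its feature is replaced by $i$. This replacement changes neither the derivatives of the layer nor the features of its other candidates. Define

$$Z_i=\sum_{s:\ (s,i)\text{ decisive}}\sqrt{V_i(W(s))}.$$

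The next lemma bounds the accumulated gradient of every feature, including features that were never stored.

**Lemma 3.** *For every feature $i$,*
$$\Big|\sum_{t\in E(\rho)}g_tx_{t,i}\Big|\le4L^2\big(\sqrt{V_i}+Z_i\big)+\sqrt{V_i\,\Gamma}.$$

*Proof.* The contestants in contest $p$ are the candidate born at $p$ and the winners of the contests of its children. Suppose $(s,i)$ is not decisive. The modified candidate then loses some contest $p\in E(\rho)$, where $p$ is $s$ or an ancestor of $s$. It loses to the candidate born at $p\neq s$, or to the winner of a child $c$ with $s\notin E(c)$. That opponent is unaffected by the modification, so it also takes part in the actual contest, with the same score. For $U=\{s,\dots,\max E(p)\}$ we obtain

$$\Big|\sum_{t\in U}g_tx_{t,i}\Big|\le\sqrt{\theta_p\,V_i(U)}. \tag{6}$$

Let $\mathcal T$ be the smallest set that contains $\rho$ and contains every child $s$ of one of its members for which $(s,i)$ is decisive. Partition $E(\rho)$ into *blocks* of two kinds:

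- the singletons $\{s\}$ with $s\in\mathcal T$;
- the sets $E(s)$ where $s\notin\mathcal T$ has its parent in $\mathcal T$.

Scan $E(\rho)$ from left to right and cut it into *pieces*. At a block of the first kind, take that block as a piece and use $|g_s|\le1$. At a block $E(s)$ of the second kind, the pair $(s,i)$ is not decisive, and we take the interval $U$ of (6). Since $E(p)$ is a union of blocks, so is every piece.

Different pieces have different right endpoints, so they use different contests $p$. Apply $\sqrt{\theta_p}\le\sqrt{11L}+\sqrt{(\theta_p-11L)_+}$ and Cauchy–Schwarz. Subadditivity of the square root then gives

$$\Big|\sum_{t\in E(\rho)}g_tx_{t,i}\Big|\le\sqrt{11L}\sum_{\text{blocks }U}\sqrt{V_i(U)}+\sqrt{V_i\,\Gamma}. \tag{7}$$

To each $s\in\mathcal T$ attach $\{s\}$ and the blocks of the second kind that belong to its children. These are at most $L$ disjoint subsets of $E(s)$. The sum in (7) is therefore at most $\sqrt L\sum_{s\in\mathcal T}\sqrt{V_i(E(s))}$.

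For a child $c$ of $p$ we have $W(c)=\{p,\dots,c-1\}$ and

$$\sqrt{V_i(E(c))}\le\Big[\sqrt{V_i(W(c)\cup E(c))}-\sqrt{V_i(W(c))}\Big]+\sqrt{V_i(W(c))}.$$

The brackets are nonnegative. Over all children of $p$, they telescope to at most $\sqrt{V_i(E(p))}$. By induction on depth, the sum of $\sqrt{V_i(E(s))}$ over the members of $\mathcal T$ at any one depth is at most $\sqrt{V_i}+Z_i$. There are at most $L$ depths, and substituting into (7) proves the lemma. ∎

Write $Z_i^j$ for the value of $Z_i$ in layer $j$. We bound it in two ways. The first uses that all features compete for a single win. The second uses that winners are copied to higher layers.

**Lemma 4.** *(a) For every layer $j$, vector $u$ and set $P\subseteq[d]$,*
$$\mathbb E\sum_{i\in P}|u_i|Z_i^j\le6L\Big(\sum_{i\in P}u_i^2\Psi_i\Big)^{1/2}.$$

*(b) For every feature $i$,*
$$\frac1J\sum_{j=1}^J\mathbb EZ_i^j\le CL^4\Big(\sqrt{V_i}+\sqrt{\Psi_i/B}\Big).$$

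*Proof.* Throughout, $s$ ranges over $E(\rho)\setminus\{\rho\}$, and pairs with $V_i(W(s))=0$ are omitted. The windows $W(s)$ lie in $E(\rho)$, and those of equal length are disjoint. A sum of minima is at most the minimum of the sums, so

$$\sum_sV_i(W(s))\le LV_i,\qquad\sum_s\Psi_i(W(s))\le L\Psi_i. \tag{8}$$

Condition on the entire run of the layers below $j$. The derivatives of layer $j$ are then fixed, and the features of its candidates are independent. Let $\pi_{s,i}$ be the conditional probability that candidate $s$ has feature $i$. Let $\delta_{s,i}$ be the conditional probability that $(s,i)$ is decisive. Decisiveness depends only on the other candidates. Hence, conditionally,

$$\Pr(\text{candidate }s\text{ has feature }i\text{ and wins contest }\rho)=\pi_{s,i}\,\delta_{s,i}. \tag{9}$$

By Lemma 1 and the fair coin,

$$\pi_{s,i}\ge q_{s,i}:=\frac{V_i(W(s))}{32L\,\Psi_i(W(s))}. \tag{10}$$

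(a) The contest has one winner, so (9) gives $\sum_{s,i}\pi_{s,i}\delta_{s,i}\le1$. By Cauchy–Schwarz, (10) and (8),

$$\sum_{i\in P}\sum_s|u_i|\,\delta_{s,i}\sqrt{V_i(W(s))}\le\Big(\sum_{s,i}\pi_{s,i}\delta_{s,i}^2\Big)^{1/2}\Big(\sum_{i\in P}\sum_s\frac{u_i^2V_i(W(s))}{\pi_{s,i}}\Big)^{1/2}\le\Big(32L^2\sum_{i\in P}u_i^2\Psi_i\Big)^{1/2}.$$

Taking expectations proves (a).

(b) Fix $i$. Let $n_j(s)$ count the layers below $j$ whose winner of contest $\rho$ has feature $i$ and was born no later than $s$. This count is determined by the conditioning. All these winners are present in round $s$, so the copying rule gives

$$\pi_{s,i}\ge n_j(s)/(2B). \tag{11}$$

We first prove a counting bound. Let $\mathcal C$ be a fixed set of rounds and $\mathcal N$ a fixed set of integers. Put $\mathcal C_j=\{s\in\mathcal C:n_j(s)\in\mathcal N\}$. Suppose that in every layer $j$ we have $\pi_{s,i}\ge q$ for all $s\in\mathcal C_j$. Let $N_j$ count the $s\in\mathcal C_j$ for which $(s,i)$ is decisive in layer $j$. We claim that

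$$\frac1J\sum_j\mathbb EN_j\le\Big(\frac{2|\mathcal N||\mathcal C|}{qJ}\Big)^{1/2}. \tag{12}$$

Let $Y_j$ count the $s\in\mathcal C_j$ with $n_{j+1}(s)=n_j(s)+1$. Each $s$ is counted in at most $|\mathcal N|$ layers, so $\sum_jY_j\le|\mathcal N||\mathcal C|$.

If candidate $s\in\mathcal C_j$ has feature $i$ and wins, then $Y_j=r(s)$, where $r(s)=|\{s'\in\mathcal C_j:s'\ge s\}|$. The numbers $r(s)$ are distinct positive integers determined by the conditioning. By (9),

$$\mathbb EY_j\ge q\,\mathbb E\sum_{s\in\mathcal C_j}\mathbf 1\{(s,i)\text{ decisive}\}\,r(s)\ge\frac q2\,\mathbb EN_j^2 .$$

Summing over $j$ and applying Jensen's inequality gives (12).

Now split the terms of $Z_i^j$ into classes.

- *Terms with $n_j(s)=0$.* Group the rounds by the powers of two $v,q$ with $V_i(W(s))\in[v,2v)$ and $q_{s,i}\in[q,2q)$. For such a group $\mathcal C$, (8) and (10) give $|\mathcal C|v/q\le64L^2\Psi_i$. Apply (12) with $\mathcal N=\{0\}$ and multiply by $\sqrt{2v}$. The class contributes at most $16L\sqrt{\Psi_i/J}$ to the average in (b).
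- *Terms with $n_j(s)\in[k,2k)$, where $k$ is a power of two.* Group the rounds by $v$ alone, so that $|\mathcal C|v\le LV_i$. By (11), we may apply (12) with $|\mathcal N|=k$ and $q=k/(2B)$. The class contributes at most $\sqrt{8LV_iB/J}$.

There are $O(L^2)$ classes, because $1\le V_i(W(s))\le TX^2$, $1\le\Psi_i(W(s))/V_i(W(s))\le d$ and $k\le J$. Since $J\ge B/(2L^2)$, part (b) follows. ∎

*Completion of the proof.* Write $u_t=u_I$ for $t\in I$, and put $z_t=\langle u_t,x_t\rangle$. Let

$$\Delta_j=\sum_t\big(\ell_t(a_t^j)-\ell_t(z_t)\big).$$

With $c=(1-1/j)a_t^{j-1}$, smoothness and convexity give

$$\ell_t(a_t^j)\le\ell_t(c)+\ell_t'(c)h_t^j+\tfrac12(h_t^j)^2,$$

$$\ell_t(c)+\ell_t'(c)\frac{z_t}j\le\ell_t\Big(c+\frac{z_t}j\Big)\le\Big(1-\frac1j\Big)\ell_t(a_t^{j-1})+\frac1j\ell_t(z_t).$$

Combine these inequalities, multiply by $j$ and sum over $t$. Then replace $\ell_t'(c)$ by $g_t^j$. Since $|h_t^j|\le1/4$ and $|z_t|\le A_I(u_I)$, this costs at most $\frac12+\sum_IA_I(u_I)$. Lemma 2 now yields

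$$j\Delta_j\le(j-1)\Delta_{j-1}-\sum_tg_t^jz_t-\frac{j\,\Gamma^j([T])}{44L^4}+1+\sum_IA_I(u_I). \tag{13}$$

Each $I\in\mathcal I$ is a disjoint union of at most $2L$ intervals $\{a,\dots,a+2^h-1\}$ with $2^h\mid a$. Each of these is the disjoint union of $\{a\}$ and the sets $E(a+2^l)$ for $0\le l<h$. So $I$ splits into at most $2L^2$ singletons and sets $E(\rho)$.

A singleton contributes at most $A_I(u_I)$ to $-\sum_tg_t^jz_t$. By Lemma 3, a set $E(\rho)$ contributes at most

$$4L^2\Big(A_I(u_I)+\sum_i|u_{I,i}|Z_i^j\Big)+A_I(u_I)\sqrt{\Gamma^j(E(\rho))},$$

where $Z_i^j$ refers to that $\rho$. The sets $E(\rho)$ are disjoint, so each can use its own share of the negative term in (13), through

$$A\sqrt\Gamma-\frac{j\,\Gamma}{44L^4}\le\frac{11L^4A^2}{j}.$$

Sum (13) over $j\in[J]$, divide by $J$ and take expectations. For each $I$, let $P$ attain the minimum in $Q_I(u_I)$. Use Lemma 4(a) on $P$ and Lemma 4(b) off $P$, noting that $V_i$ and $\Psi_i$ can only increase when $E(\rho)$ is replaced by $I$. Since $\frac1J\sum_{j\le J}\frac1j\le2L^3/B$, we obtain

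$$\mathbb E\Delta_J\le1+C\sum_I\Big(L^8\big(A_I(u_I)+Q_I(u_I)\big)+\frac{L^9A_I(u_I)^2}B\Big).$$

This proves the theorem. ∎

## Appendix 2: Proof of Theorem 2

In parts (a) and (b) the stream and the comparator are random. We may therefore fix the learner's random string, and averaging then gives a fixed bad instance. We use the following standard inequality.

**Lemma 5.** *If $\sigma$ is uniform on $\{\pm1\}^n$ and $m(\sigma)$ takes at most $2^M$ values, then $\mathbb E\|\mathbb E[\sigma\mid m]\|_2^2\le2M\ln2$.*

*Proof.* Consider a value of $m$ with probability $p$ and conditional mean $\mu$. By Jensen's inequality,

$$e^{\|\mu\|_2^2}\le\mathbb E[e^{\langle\mu,\sigma\rangle}\mid m]\le e^{\|\mu\|_2^2/2}/p .$$

Thus $\|\mu\|_2^2\le2\ln(1/p)$. Averaging gives twice the entropy of $m$, which is at most $2M\ln 2$. ∎

*Part (a).* We use two instances.

In the first, let $n=\min\{T,\lfloor R\rfloor\}$. For $t\le n$, take $x_t=e_t$ and an independent uniform sign $y_t$. Later examples and labels are zero. The comparator $u=(y_1,\dots,y_n,0,\dots,0)$ has zero loss, and both expressions in $R(u)$ equal $n$. Every learner has expected loss at least $n\ge\min\{T,R\}/2$.

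In the second, let $n=3M$ and $\alpha^2=\min\{1,R^2/(nT)\}$. Draw $\sigma\in\{\pm1\}^n$, indices $i_t\in[n]$ and signs $\xi_t$, all uniformly and independently. Set

$$x_t=\xi_te_{i_t},\qquad y_t=\alpha\xi_t\sigma_{i_t},\qquad u=\alpha\sigma .$$

The comparator has zero loss, and both expressions in $R(u)$ are at most $\alpha\sqrt{nT}\le R$.

A learner with $M$ features misses $i_t$ with probability at least $2/3$. Its expected loss is then at least $\alpha^2$.

For a learner with $M$ bits, condition on the earlier indices and signs. Its state $m$ is then a function of $\sigma$. By Lemma 5, its expected loss in round $t$ is at least

$$\frac{\alpha^2}n\sum_i\mathbb E\operatorname{Var}(\sigma_i\mid m)\ge\alpha^2\Big(1-\frac{2\ln2}3\Big)\ge\frac{\alpha^2}2 .$$

In both cases the regret is at least $\min\{T/2,R^2/(6M)\}$. Taking the worse of the two instances proves (a).

*Part (b).* Let $k=\lceil\sqrt{24MT/d}\rceil$. The assumptions give $k\le5M\le d/2$ and $k\le6\sqrt{MT/d}$. Form $k$ disjoint groups of $r=\lfloor d/k\rfloor\ge2$ features, so that $kr\ge d/2$.

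Put $\varepsilon=1/(2k)$. Independently for each group, let $u$ vanish on it with probability $1/2$. Otherwise give $u$ a single entry $\varepsilon$ at a uniform position in the group. All other entries are zero, so $\|u\|_1\le1/2$.

Examples are i.i.d., with $x$ uniform on $\{\pm1\}^d$ and $y\in\{\pm1\}$ satisfying $\mathbb E[y\mid x]=\langle u,x\rangle$. Their density with respect to the uniform law $P_0$ is $1+\langle u,z\rangle$, where $z=yx$.

Fix the previous state, and let $m$ be the next state. Put $\mu_m=\mathbb E_{P_0}[z\mid m]$. Under $u$, the value $m$ has probability $P_0(m)(1+\langle u,\mu_m\rangle)$. Suppose that $i$ lies in a group where $u$ vanishes. The Kullback–Leibler divergence between the laws of $m$ under $u$ and $u+\varepsilon e_i$ is at most their $\chi^2$ divergence, which is at most

$$2\varepsilon^2\sum_mP_0(m)\,\mu_{m,i}^2 .$$

Apply Lemma 5 to $(y,z)$. The sum of these bounds over $i$ is at most $3\varepsilon^2M$. Let $\mathbb P_u$ be the law of the whole sequence of states. The chain rule gives

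$$\sum_{i\text{ in groups where }u\text{ vanishes}}\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_{u+\varepsilon e_i})\le3\varepsilon^2MT .$$

Now pick a uniform group, draw $u$ conditioned to vanish on it, and pick a uniform $i$ in it. The average divergence is at most $6\varepsilon^2MT/(kr)\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

In round $t$, the state determines a prediction function $f(x)$. Let $w=\mathbb E_x[f(x)x]$. By Bessel's inequality, the excess loss satisfies

$$\mathbb E_x\big(f(x)-\langle u,x\rangle\big)^2\ge\|w-u\|_2^2 .$$

In each group, guess the position of the nonzero entry of $u$ by the largest entry of $w$. Given that such an entry exists, the guess is correct with probability at most $1/r+1/4\le3/4$, on average over the groups. A wrong guess contributes at least $\varepsilon^2/2$ to $\|w-u\|_2^2$. The expected regret is therefore at least

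$$T\cdot k\cdot\frac12\cdot\frac14\cdot\frac{\varepsilon^2}2=\frac T{64k}\ge\frac1{384}\sqrt{dT/M}.$$

*Part (c).* In round $t$, choose a set $U_t$ of $d-B$ unselected features. Let $\hat y_t$ be the learner's prediction when all selected values are zero. Choose $y_t\in\{\pm1\}$ with $y_t\hat y_t\le0$, and set $x_t=y_t\mathbf 1_{U_t}$. The learner is deterministic, so this stream can be fixed in advance.

Under either loss, the learner pays at least one per round. The comparator $u=\mathbf 1/(d-B)$ has zero loss, and

$$R(u)^2\le\|u\|_2^2\sum_iV_i=\frac{Td}{d-B}\le2T .$$

This completes the proof. ∎

## References

1. Barron, A.R., Cohen, A., Dahmen, W., DeVore, R.A.: Approximation and learning by greedy algorithms. Ann. Statist. **36**(1), 64–94 (2008)
2. Beygelzimer, A., Hazan, E., Kale, S., Luo, H.: Online gradient boosting. In: Proc. NIPS (2015)
3. Braverman, V., Garg, S., Wang, C., Woodruff, D.P., Zhou, S.: Online learning with limited information in the sliding window model. arXiv:2601.03533 (2026)
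4. Cao, X., Li, J., Liang, L., Xu, M., Zhang, X.: New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551 (2026)
5. Cohen, E.: Stream sampling for frequency cap statistics. In: Proc. SIGKDD (2015)
6. Duchi, J.C., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. **12**, 2121–2159 (2011)
7. Foster, D., Kale, S., Karloff, H.: Online sparse linear regression. In: Proc. COLT (2016)
8. Kale, S., Karnin, Z., Liang, T., Pál, D.: Adaptive feature selection: Computationally efficient online sparse linear regression under RIP. In: Proc. ICML (2017)
9. Kempka, M., Kotłowski, W., Warmuth, M.K.: Adaptive scale-invariant online algorithms for learning linear models. In: Proc. ICML (2019)
10. Koolen, W.M., van Erven, T.: Second-order quantile methods for experts and combinatorial games. In: Proc. COLT (2015)
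11. Langford, J., Li, L., Zhang, T.: Sparse online learning via truncated gradient. J. Mach. Learn. Res. **10**, 777–801 (2009)
12. Peng, B., Rubinstein, A.: Near optimal memory-regret tradeoff for online learning. In: Proc. FOCS (2023)
13. Peng, B., Zhang, F.: Online prediction in sub-linear space. In: Proc. SODA (2023)
14. Shalev-Shwartz, S., Srebro, N., Zhang, T.: Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim. **20**(6), 2807–2832 (2010)
15. Shamir, O.: Fundamental limits of online and distributed algorithms for statistical learning and estimation. In: Proc. NIPS (2014)
16. Srinivas, V., Woodruff, D.P., Xu, Z., Zhou, S.: Memory bounds for the experts problem. In: Proc. STOC (2022)
17. Steinhardt, J., Duchi, J.C.: Minimax rates for memory-bounded sparse linear regression. In: Proc. COLT (2015)
18. Tai, K.S., Sharan, V., Bailis, P., Valiant, G.: Sketching linear classifiers over data streams. In: Proc. SIGMOD (2018)
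19. Wang, J., Zhao, P., Hoi, S.C.H., Jin, R.: Online feature selection and its applications. IEEE Trans. Knowl. Data Eng. **26**(3), 698–710 (2014)
20. Weinberger, K., Dasgupta, A., Langford, J., Smola, A., Attenberg, J.: Feature hashing for large scale multitask learning. In: Proc. ICML (2009)
21. Wu, Y., Hoi, S.C.H., Mei, T., Yu, N.: Large-scale online feature selection for ultra-high dimensional sparse data. ACM Trans. Knowl. Discov. Data **11**(4), 48:1–48:22 (2017)
22. Xiao, L.: Dual averaging methods for regularized stochastic learning and online optimization. J. Mach. Learn. Res. **11**, 2543–2596 (2010)
23. Zhai, T., Wang, H., Koriche, F., Gao, Y.: Online feature selection by adaptive sub-gradient methods. In: Proc. ECML PKDD (2018)
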